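\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\tq}{\tilde q}
\newcommand{\ub}{\underline b}

\begin{document}

\title{When the Last Laggard Climbs On: Slow periodic reversals of consensus in stationary equilibria of a conformist game with strong crowding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a society of identical conformists, who consult neither a clock nor the past, overturn its own consensus at regular intervals? We study this question in the $N$-player bandwagon game of Dai Pra, Sartori and Tolotti. If stationary strategies treat all agents alike, the answer is no: the society moves monotonically to unanimity and stays there. We then assume that mobility is high relative to discounting, and that the crowding parameter is sufficiently close to, but below, its maximal value. For all large $N$ we construct an exact stationary Markov perfect equilibrium in which consensus is reversed forever. It singles out $k$ agents, who have the same preferences as everybody else, and the crowd deserts a party as soon as the last of them has joined it. As $k\to\infty$ with $N\ge k^7$, the average opinion converges, on the time scale $\log k$, to a deterministic square wave with an explicit period. On bounded time intervals the same equilibria converge to a consensus solution of the mean field game.
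\end{abstract}

\begin{quote}
\textbf{Keywords:} Collective periodicity; Markov perfect equilibria; Mean field games; Opinion dynamics; Symmetry breaking
\end{quote}

\section*{Introduction}

Large populations often oscillate without any periodic input. In models of interacting particles the rhythm is usually traced to dissipation (see \cite{DFR}), delay (see \cite{Tou}) or antagonism between groups (see \cite{CFT}). Economic theories of fashion likewise rely on classes with conflicting tastes (see \cite{KS}) or on signalling (see \cite{Pes}). It is much less clear that a rhythm can arise when everybody has the same wish, namely to agree with everybody else.

Dai Pra, Sartori and Tolotti \cite{DST} proposed a game in which this question can be asked. Agents hold one of two opinions, are rewarded for siding with the majority, and pay for the rate at which they switch. When switching is more expensive for members of the minority, an effect called \emph{crowding}, they found numerically a periodic solution of the limiting mean field game. Their analysis concerns the limit equations. It leaves open whether the game with $N$ players has an equilibrium that oscillates.

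Two lines of later work bear on this point. Oscillating solutions have been proved to exist in other mean field games, for instance in \cite{Cir} and, for a two-state game with ergodic cost, in \cite{HS}. The standard passage from a mean field solution to the finite game, however, yields only approximate equilibria (see \cite{CF}). Exact equilibria of two-state conformist games have been studied on a finite horizon, where they are unique and symmetric (see \cite{CDFP}, \cite{HL}, \cite{BZ}). In the models solved in \cite{CDFP} and \cite{BZ} they follow the current majority, and no oscillation survives. A recent selection theorem for open-loop equilibria of submodular potential games is in \cite{DJS}. On an infinite horizon, punishments based on past play can produce limits that do not solve the mean field game (see \cite{DGG}, \cite{CR}).

Here we allow neither past play nor calendar time to enter the strategies. Each rate is a function of the present configuration only, and has to be optimal at every configuration. An equilibrium is then a time-homogeneous spin system, of the kind for which collective periodicity is studied in statistical mechanics, and any rhythm it shows is its own. Cycles in stationary Markov equilibria are classical in duopoly (see \cite{MT}). We know of no earlier example with a periodic limit in a large game of identical conformists.

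We first observe that symmetric stationary equilibria never oscillate. Our main result is that, for high mobility and sufficiently strong crowding, asymmetric ones do. A small \emph{panel} of agents is singled out, although nothing in the payoffs distinguishes them. The crowd follows the majority unless the panel is much closer to unanimity than the crowd itself. Each reversal is a self-fulfilling escape from a convention, in the spirit of \cite{MM}, and follows a solution of the mean field game. The time between reversals is the time the panel needs to become unanimous. For a large panel this time is nearly deterministic, much as passage times are near a weakly perturbed heteroclinic cycle (see \cite{SH}).

The oscillation we obtain is slow, since its period grows like the logarithm of the size of the panel. It is different from the periodic orbit observed in \cite{DST}, and our parameter range is only a part of the high mobility regime described there.

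\section*{The microscopic model}

We use the model with crowding effects of \cite{DST}. There are $N$ agents with states $\sigma_i\in\{-1,1\}$, and $m_N=\frac1N\sum_i\sigma_i$ is the average state. Agent $i$ chooses the rate $u_i\ge0$ at which her state flips, so as to maximize
\[
\E\int_0^{\infty}e^{-\lambda t}\Big(\sigma_i(t)\,m_N(t)-\frac{u_i(t)^2}{2\mu_i(t)}\Big)dt,
\qquad \mu_i=\mu\,(1+\eps\,\sigma_i m_N).
\]
Here $\lambda>0$ is the discount rate, $\mu>0$ the mobility and $\eps\in[0,1]$ the crowding parameter.

A \emph{stationary equilibrium} is a profile of functions $u_i:\{-1,1\}^N\to[0,\infty)$ which is a Nash equilibrium from every initial configuration. Deviations may depend on time and on the whole history. Write $\Delta_l f(\sigma)$ for the change in $f$ when $\sigma_l$ is flipped. By discounted dynamic programming on a finite state space, $(u_i)$ is a stationary equilibrium if and only if there are functions $V_i$ such that
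\begin{equation}\label{nash}
\lambda V_i=\sigma_i m_N+\frac{\mu_i}{2}\big[(\Delta_iV_i)^+\big]^2+\sum_{l\ne i}u_l\,\Delta_lV_i,
\qquad u_i=\mu_i\,(\Delta_iV_i)^+ .
\end{equation}
We call the equilibrium \emph{anonymous} if all the $u_i$ are given by one function of $(\sigma_i,m_N)$.

\section*{The macroscopic model}

In the mean field game let $y$ be the value of state $+1$ minus the value of state $-1$; this is $-z$ in the notation of \cite{DST}. Put $q(m)=\mu(1-\eps m)$, the mobility of an agent in state $-1$. Mean field equilibria are the bounded solutions of the system which, for $y\ge0$, reads
\begin{equation}\label{mfg}
\dot m=q(m)(1-m)\,y,\qquad \dot y=\lambda y-2m+\tfrac12q(m)\,y^2,
\end{equation}
and is extended to $y\le0$ by the symmetry $(m,y)\mapsto(-m,-y)$.

For $\eps<1$, consensus on $+1$ is a saddle point $(1,y_*)$, where $y_*>0$ solves $\lambda y_*+\frac12q(1)y_*^2=2$. At this point an isolated dissenter joins the majority at rate
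\begin{equation}\label{rho}
\rho=q(1)\,y_*=\sqrt{\lambda^2+4\mu(1-\eps)}-\lambda .
\end{equation}
We show in Appendix A that, if $\mu/\lambda^2$ is large and $\eps$ is close to $1$, the stable manifold of this saddle contains the graph of a positive function $y(\cdot)$ on all of $[-1,1]$. Set $v(x)=q(x)(1-x)y(x)$, and let $\xi(t;x)$ solve $\dot\xi=v(\xi)$, $\xi(0;x)=x$. Then $\xi(\cdot\,;x)$ is a mean field equilibrium which increases to $1$. In particular, $\xi(\cdot\,;-1)$ leads from one consensus to the other, with initial speed $v(-1)>0$.

\section*{Stationary equilibria: anonymity \& symmetry breaking}

We now state the results. Their proofs are in the appendices.

\subsection*{Anonymous strategies}

\begin{proposition}\label{prop}
For all $N\ge2$, $\lambda,\mu>0$ and $\eps\in[0,1]$, in every anonymous stationary equilibrium the path of $m_N$ is almost surely monotone and is absorbed at $1$ or at $-1$.
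\end{proposition}

\subsection*{Introducing a panel}

Fix an odd integer $k$. Call the agents $1,\dots,k$ the \emph{panel} and the others the \emph{crowd}, and let $r$ and $x$ be the average states of the two groups. For a large exponent $p$ put
\[
\Gamma(x)=\operatorname{sign}(x)\,\big(1-(1-|x|)^p\big).
\]
In the equilibrium we construct, all flips are towards $+1$ when $r<\Gamma(x)$ and towards $-1$ when $r>\Gamma(x)$, up to rounding on the separating curve. When the panel is unanimous, the crowd always moves against it.

Let $T_0=0$, and let $T_{n+1}$ be the first time after $T_n$ at which the whole panel is in state $(-1)^n$.

\begin{theorem}\label{main}
There is a constant $\mu_0$ with the following property. If $\mu\ge\mu_0\lambda^2$, there are $\eps_0<1$ and $k_0$, depending only on $\mu/\lambda^2$, such that for every $\eps\in[\eps_0,1)$, every odd $k\ge k_0$ and every $N\ge k^7$ the game has a stationary equilibrium in which an agent's rate depends only on her state, her group and $(x,r)$, and for which the following hold.
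\begin{itemize}
\item[(a)] \emph{Consensus is never final.} From every initial configuration, $m_N$ almost surely visits both $1$ and $-1$ infinitely often.
\end{itemize}
Let now the initial states be independent with mean $m_0\in(0,1)$, and let $k\to\infty$, with $N\ge k^7$ arbitrary and $\lambda,\mu,\eps$ fixed.
\begin{itemize}
\item[(b)] \emph{Reversals are regular.} For every $n\ge0$, the variables $T_{n+1}-T_n-\rho^{-1}\log k$ are bounded in probability, and
\[
\sup_{T_n\le t\le T_{n+1}}\big|m_N(t)-(-1)^n\,\xi(t-T_n;x_n)\big|\longrightarrow0
\]
in probability, where $x_0=m_0$ and $x_n=-1$ for $n\ge1$.
\item[(c)] \emph{The slow limit is periodic.} For every compact $I\subset(0,\infty)\setminus\mathbb N$,
\[
\sup_{t\in I}\Big|m_N\Big(\frac{t\log k}{\rho}\Big)-(-1)^{\lfloor t\rfloor}\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{itemize}
\end{theorem}

The period is thus $2\rho^{-1}\log k$ to leading order. It may diverge as slowly as one likes, or be of order $\log N$. By (b) with $n=0$, on bounded time intervals these equilibria converge to a consensus solution of \eqref{mfg}, which gives no sign of the oscillation.

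Why do conformists accept this arrangement? Suppose the society is near $+1$. The last dissenter of the panel knows that by joining the majority she will start a reversal. She joins anyway, because her present payoff is almost the worst possible. Strong crowding makes her slow, so the crowd never regards the reversal as imminent and has no reason to anticipate it. Once the reversal begins, the members of the panel would like to leave with the crowd. Only a few can do so, since one defection too many would restore the old majority and leave the defector in a minority from which it is costly to return. The panel therefore lags until the majority has almost changed sides. This lag records, in the configuration itself, the direction in which the society is moving.

A panel of fixed size already takes the society away from all mean field equilibria, on the original time scale.

\begin{corollary}\label{cor}
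Let $\lambda,\mu,\eps$ and the initial law be as in Theorem \ref{main}. There are $k$, $t_*$ and $\gamma>0$ such that for all $N\ge k^7$, with probability at least $1/2$, the equilibrium of Theorem \ref{main} satisfies $\sup_{t\le t_*}|m_N(t)-m(t)|\ge\gamma$ simultaneously for all mean field equilibria $m$.
\end{corollary}

So the limit points as $N\to\infty$ are not even mixtures of solutions of \eqref{mfg}. The possibility of such endogenous randomness in closed-loop limits is the reason for the notion of weak equilibrium in \cite{Lac}.

\section*{Conclusions}

For high mobility and strong crowding, utility maximization by identical conformists can generate collective periodicity in the finite game itself, with exact equilibria and with no clock or memory. Among stationary equilibria, this requires the symmetry between the agents to be broken. A vanishing fraction of the population is enough to break it, and to set the period.

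Several questions remain. The constant $\mu_0$ given by the proof is very large, and we have not tried to reduce it. We do not know whether stationary equilibria can oscillate under weak crowding. Nor do we know whether they can follow the periodic orbit of \cite{DST}, which turns smoothly and is therefore fully anticipated by the agents.

\subsection*{Appendix A. The consensus orbit}

Rescaling time replaces $(\lambda,\mu)$ by $(1,\mu/\lambda^2)$, so from now on $\lambda=1$. In Appendices A and B, the letters $C$ and $c$ denote positive constants which depend only on $\mu$. Put $y_0=200/\sqrt\mu$.

\begin{lemma}\label{orbit}
There are $\mu_0$ and $\eps_1<1$ such that, for $\mu\ge\mu_0$ and $\eps\in[\eps_1,1)$, the stable manifold of $(1,y_*)$ contains the graph of a smooth increasing function $y:[-1,1]\to[y_0,2]$. The functions
\[
a(x)=\int_0^\infty e^{-t}\xi(t;x)\,dt,\qquad b=a-y,\qquad \delta(x)=a(x)-a(-x)
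\]
have the following properties.
\begin{itemize}
\item[(i)] $a=x+va'$, $\ b=-x+\frac12qy^2+vb'$, and $|a|,|b|\le1$.
\item[(ii)] For $f\in\{a,b\}$ and $-1\le x<x+h\le1$ we have $|f'|\le C$ and $v(x)\,|f(x+h)-f(x)-hf'(x)|\le Ch^2$. Moreover $b'\le\mu^{-1/2}$ on $[-1,\frac34]$.
\item[(iii)] For $x\in[0,1]$,
\[
cx\le\delta(x)\le\frac{5x}{\sqrt\mu},\qquad v(-x)-v(x)\ge39\sqrt\mu\,x,\qquad b(0)-b(x)\ge\frac{20x}{\sqrt\mu}.
\]
\end{itemize}
\end{lemma}

The functions $a$ and $b$ are the values of the states $+1$ and $-1$ along the orbit.

\begin{proof}
\emph{Existence and monotonicity.} The eigenvalues at $(1,y_*)$ are $-\rho$ and $1+\rho$, and the stable direction has slope $(2+\mu\eps y_*^2/2)/(1+2\rho)\in(0,2+2\mu]$. Near $x=1$ the stable manifold is therefore the graph of a smooth solution of
\begin{equation}\label{ode}
vy'=y-2x+\tfrac12qy^2 .
\end{equation}
Continue it to the left, within $[-1,1]$, as long as $y>0$. Differentiation gives
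\begin{equation}\label{ode2}
vy''=(1+qy-v')\,y'-2-\tfrac12\mu\eps y^2 .
\end{equation}
At the rightmost zero of $y'$ we would have $y''\ge0$, contrary to \eqref{ode2}. Hence $y'>0$ and $y\le y_*<2$.

The function $\Psi=\frac\mu2(1-x)y^2$ satisfies $\Psi'=(y-2x)/(1-\eps x)$. Let $\Lambda=200^2+5$. Choose $u_0\in(0,\frac14)$ and $\eps_1<1$ so that $\int_{3/4}^{1-u_0}(1-\eps s)^{-1}ds\ge\Lambda$ for $\eps\ge\eps_1$, and set $\mu_0=8\Lambda/u_0$.

If $y>\frac12$ throughout, then $y$ extends to $x=-1$ and $y\ge y_0$. Otherwise let $x_1$ be the largest point with $y\le\frac12$. If $x_1\le1-u_0$, then $\Psi(x_1)\ge\mu u_0/8\ge\Lambda$. If $x_1>1-u_0$, then $\Psi'\le-(1-\eps x)^{-1}$ between $\frac34$ and $x_1$, so the solution reaches $\frac34$ and $\Psi(\frac34)\ge\Lambda$. To the left of $x_1$ we have $\Psi'\le0$ for $x\ge\frac14$ and $\Psi'\le4$ for $x\le\frac14$. In both cases, then, the solution reaches $-1$, and $\mu y(-1)^2=\Psi(-1)\ge\Lambda-5$. This proves $y\ge y_0$.

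\emph{Derivatives.} From \eqref{ode},
\[
v'=-\mu\eps(1-x)y-\tfrac12qy+1-\frac{2x}{y}.
\]
Thus $|v'|\le C$. For $x\ge\frac12$ we have $v'\le\frac12$, and for $x\le\frac12$ we have $v'\le-\mu y/4+4/y\le-40\sqrt\mu$. This gives the second inequality in (iii). It also gives
\[
a'(x)=\int_0^\infty\exp\Big(-t+\int_0^tv'(\xi(s;x))\,ds\Big)dt\in[c,2],
\]
and hence $\delta(x)\ge cx$. The equations in (i) follow from the definition of $a$ and from \eqref{ode}. Clearly $x\le a\le1$ and $b\le a$, while integrating $b\ge-x+vb'$ along $\xi$ gives $b\ge-1$.

By \eqref{ode2}, $vy''\ge\frac12y'-2-2\mu$. If $y'$ exceeded $4+4\mu$ somewhere, it would keep increasing up to $x=1$, which is impossible. So $y'\le C$. Then \eqref{ode2} and $va''=(1-v')a'-1$ show that $vy''$ and $va''$ are bounded. If $1-x\ge2h$, then $v\ge v(x)/4$ on $[x,x+h]$, and Taylor's formula gives the estimate in (ii). If $1-x<2h$, it follows from $v(x)\le Ch$.

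\emph{The remaining bounds.} We have $a'=(a-x)/v\le1/(qy)$. For $x\le\frac34$ this gives $b'\le a'\le\mu^{-1/2}$.

For $\frac34\le x\le1-4/\mu$ we have $q\ge\mu(1-x)\ge4$, and $y'>0$ in \eqref{ode} gives $qy^2\ge2(2x-y)$. So either $y\ge\frac12$ or $qy^2\ge2$, and in both cases $qy\ge\sqrt q$. Hence $a'\le(\mu(1-x))^{-1/2}$ there. Since $a(1)-a(1-4/\mu)\le4/\mu$, we obtain $a(1)-a(\frac34)\le2\mu^{-1/2}$. The upper bound on $\delta$ follows.

Finally, on $[0,\frac12]$ we have $(1-x)y'=\frac y2+\frac{y-2x}{qy}\ge\frac y4$. Therefore $y(x)-y(0)\ge y_0x/8=25x/\sqrt\mu$ on $[0,1]$. Subtracting $a(x)-a(0)\le\delta(x)$ gives the last inequality in (iii).
\end{proof}

\subsection*{Appendix B. Construction of the equilibrium}

We solve \eqref{nash} by the Poincar\'e--Miranda theorem (see \cite{Kul}). It states that a continuous map from a product of compact intervals in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for every $i$, its $i$-th component is $\ge0$ on the $i$-th lower face and $\le0$ on the $i$-th upper face.

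Constants $L$ and $M$, depending only on $\mu$, are fixed below. After them we take $p$ large, and then $\eps_0$ close to $1$ and $k_0$ large. We put $\eta=p^{-1/2}$.

\medskip\noindent
\emph{The reduced system.} Let $j$ be the number of panel members in state $+1$, and let $J=k-j$. The crowd's average $x$ lies on a grid in $[-1,1]$ of step $h=2/(N-k)$, and $m=m_N$ satisfies $|m-x|\le2k/N$. We look for values $A(x,j)$, $B(x,j)$ of crowd members in states $+1$, $-1$, and corresponding values $\hat A(x,j)$, $\hat B(x,j)$ of panel members. Each is defined only where such an agent exists. The gains from an upward flip are
\[
Y(x,j)=A(x+h,j)-B(x,j),\qquad G(x,j)=\hat A(x,j+1)-\hat B(x,j).
\]
The four types $B,A,\hat B,\hat A$ flip at the rates
\[
q(m)Y(x,j)^+,\quad q(-m)Y(x-h,j)^-,\quad q(m)G(x,j)^+,\quad q(-m)G(x,j-1)^-,
\]
respectively. For each type $V$, let $\cR_V(x,j)$ be the right-hand side minus the left-hand side of the first equation in \eqref{nash}. We need all the $\cR_V$ to vanish. The system is invariant under the \emph{reflection} $(x,j)\mapsto(-x,k-j)$, $A\leftrightarrow B$, $\hat A\leftrightarrow\hat B$.

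\medskip\noindent
\emph{Thresholds.} Let $r_j=2j/k-1$ and $\phi_j=|\Gamma^{-1}(r_j)|$. For large $k$, whenever the terms are defined,
\begin{equation}\label{phi}
\phi_j\ge\frac{|r_j|}{p}\ge\frac1{pk},\qquad \phi_{j\pm1}\le7\phi_j,\qquad \frac1J\le2\phi_j+\frac3k,\qquad\frac1{J^2}\le2\phi_j .
\end{equation}
The first bound holds because $\Gamma'\le p$ and $k$ is odd. For the second, put $i=\min(j,k-j)$ and $s_i=\log\frac{k}{2i}$, so that $\phi_j=1-e^{-s_i/p}$. If $i\le1$, then $\phi_j\ge\frac12$. If $i\ge2$, then $s_{i-1}-s_i\le2/i$ and $is_i\ge i(1-2i/k)\ge\frac13$. Thus $s_{i-1}\le7s_i$, and concavity gives the claim. The last two bounds are clear for $J\ge k/3$. For $J<k/3$ we have $1/J\le2\phi_j$, because $\phi_j\ge1/(3p)$, and because $\phi_j\ge\frac12$ when $J<2p$.

For $0<j<k$, let $\theta_j$ be a grid point nearest to $\Gamma^{-1}(r_j)$, with $\theta_{k-j}=-\theta_j$. These points are more than $2h$ apart, and $1-|\theta_j|\ge1/k$. Put $\theta_0=-\infty$ and $\theta_k=+\infty$. The state space splits into
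\[
\cU=\{x>\theta_j\},\qquad\cD=\{x<\theta_j\},
\]
and the \emph{threshold states} $(\theta_j,j)$. The reflection exchanges $\cU$ and $\cD$. We call $(x,j)\in\cU$ \emph{inner} if $x>\theta_{j+1}$, \emph{exceptional} if $x=\theta_{j+1}$, and \emph{exposed} if $x<\theta_{j+1}$. At an exposed state, one upward flip in the panel would reverse the direction of the crowd.

\medskip\noindent
\emph{A drift inequality.} Let $\iota(x)=\frac k2(1+\Gamma(x))$, $j_0=\lceil k/4\rceil$ and $j_1=\lceil k/8\rceil$. On $\cU$ we have $\iota(x)\ge j$, and at exposed states $\iota(x)\le j+1$. Define on $\cU$
\[
d(x,j)=(\iota(x)\vee j_1)-(j\vee j_1)+\big(j_0-(j\vee j_1)\big)^+\ge0,
\]
\[
\psi_\alpha(x,j)=\alpha_je^{-d(x,j)}+J^{-2},
\]
where either $\alpha_j=\phi_j$ or $\alpha_j\equiv1$. We denote the two functions by $\psi_\phi$ and $\psi_1$. Both are nonincreasing in $x$. Write $\nabla_xf=f(x+h,j)-f(x,j)$ and $\nabla_jf=f(x,j+1)-f(x,j)$. Terms with $\nabla_x$ are omitted at $x=1$. Let $\mathcal S$ be the set of exposed states with $j_0\le j\le k-2$.

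\begin{lemma}\label{drift}
There is an absolute constant $C_1$ such that, for large $p$ and then large $k$, on $\cU$,
\[
\frac{y_0}{4}\,\frac{1-x}{h}\,\nabla_x\psi_\alpha+4J\,(\nabla_j\psi_\alpha)^+\ind_{\rm inner}\le C_1\psi_\alpha-c_1pJ\alpha_j\ind_{\mathcal S},
\qquad c_1=\frac{y_0}{700}.
\]
\end{lemma}

\begin{proof}
At inner states $J\ge2$, so the term $J^{-2}$ contributes at most $24J^{-2}$. It remains to treat $g=\alpha_je^{-d}$. If $j<j_1$, then $\nabla_xg\le0$ and $\nabla_jg\le0$. If $j\ge j_1$, then $4J(\nabla_jg)^+\le28e^2Jg$, and we distinguish two cases.

If $\iota(x)-j>J/2$, then $Jg\le Je^{-J/2}$, which is at most an absolute constant times $J^{-2}$. This case does not occur on $\mathcal S$.

If $\iota(x)-j\le J/2$, then $\frac k2(1-|x|)^p=\min(\iota,k-\iota)\ge J/8$. In particular $1-|x|\ge1/(4k)$, so $\frac12h\iota'(x)\le\iota(x+h)-\iota(x)\le1$. Moreover $(1-x)\iota'(x)\ge p\min(\iota,k-\iota)\ge pJ/8$. Hence $(1-x)\nabla_xg/h\le-pJg/32$, and for large $p$ the total contribution of $g$ is at most $-y_0pJg/256$. On $\mathcal S$ we have $g\ge\alpha_j/e$, which completes the proof.
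\end{proof}

\noindent
\emph{The box.} Put $\chi(x)=k^{-4}\big(k+\#\{0<i<k:\theta_i\ge x\}\big)\in[k^{-3},2k^{-3}]$, and
\[
\Phi=e^{L(1-x)}(\eta\psi_\phi+\chi),\qquad
\hat\Phi=\Phi+e^{L(1-x)}\frac{M}{pk}\,\psi_1 .
\]
By \eqref{phi},
\begin{equation}\label{size}
\Phi\le C\eta\phi_j,\qquad\hat\Phi\le C\eta\phi_j+\frac{C}{pk}\le C\min(\phi_j,\eta).
\end{equation}
Let $\bar x$ be the grid point in $[0,h)$. Set $\ub=b$ on $[\bar x,1]$, and $\ub(x)=b(\bar x)+(x-\bar x)/\sqrt\mu$ for $x<\bar x$. Then $\ub\le b$ by Lemma \ref{orbit}(ii). This lower bound allows for a panel member who waits until $x$ reaches $0$.

At states of $\cU$ we let the values range over
\begin{equation}\label{box}
|A-a|\le\Phi,\quad|B-b|\le\Phi,\quad|\hat A-a|\le\hat\Phi,\quad\ub-\hat\Phi\le\hat B\le b+\hat\Phi ,
\end{equation}
and at states of $\cD$ over the reflected intervals. At a threshold state $(x,j)$ we write, for each of the four types,
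\begin{equation}\label{front}
V(x,j)=\pi_jV(x+h,j)+(1-\pi_j)V(x-h,j)+\zeta_{V,j}.
\end{equation}
There we use as coordinates the numbers $\zeta_{V,j}\in[-k^{-3},k^{-3}]$ and one extra variable $\pi_j$. It ranges over $[0,\frac12]$ if $\theta_j>0$ and over $[\frac12,1]$ if $\theta_j<0$.

The product of all these intervals is our box. On it all values lie in $[-2,2]$, so all gains are at most $4$.

\begin{lemma}\label{signs}
The following hold at every point of the box.
\begin{itemize}
\item[(i)] At a threshold state, $Y(x,j)>0>Y(x-h,j)$. If $x>0$, then $Y(x-h,j)\le-y_0/4$.
\item[(ii)] On $\cU$, $|Y-y(x)|\le2\Phi+Ch$ and $Y\ge y_0/2$. At inner states $G\ge y_0/2$, and $|G-y(x)|\le C\hat\Phi$ if also $x\ge0$. No agent in state $+1$ flips on $\cU$.
\item[(iii)] At exposed states, $G\le C\phi_j$. If $j<j_0$, then $G\le-c|x|<0$. If $j=k-1$, then $G\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
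(i) By reflection, assume $x=\theta_j>0$. Then $x\ge\phi_j/2$. Up to errors $O(\eta\phi_j)$, the pair $(A,B)$ equals $(a(x),b(x))$ at $(x+h,j)$ and $(b(-x),a(-x))$ at $(x-h,j)$. So \eqref{front} gives
\begin{equation}\label{gains}
\begin{split}
Y(x,j)&=\pi_j\,y(x)+(1-\pi_j)\,\delta(x)+O(\eta\phi_j),\\
-Y(x-h,j)&=(1-\pi_j)\,y(-x)-\pi_j\,\delta(x)+O(\eta\phi_j).
\end{split}
\end{equation}
The claim follows from $\pi_j\le\frac12$ and Lemma \ref{orbit}(iii).

(ii) The estimates follow from \eqref{size}, \eqref{box} and $\hat\Phi(x,j+1)\le7e^2\hat\Phi(x,j)$. A downward flip in the crowd leads to a state of $\cU$ or to a threshold state, where $Y>0$. A downward flip in the panel leads to an inner state, where $G>0$. So both have rate zero.

(iii) Since $(x,j+1)\in\cD$,
\[
G\le b(-x)-\ub(x)+C\eta\phi_j+\frac C{pk}.
\]
As $|x|\le7\phi_j$, this is at most $C\phi_j$. If $j<j_0$, then $x<0$ and $|x|\ge\phi_{j+1}\ge\max(\phi_j/7,1/(3p))$. By Lemma \ref{orbit}(iii),
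\[
G\le-\frac{19|x|}{\sqrt\mu}+C\eta|x|+\frac Ck\le-c|x| .
\]
The bound for $j=k-1$ is the reflection of the bound for $j=0$, where $|x|\ge\frac12$.
\end{proof}

\noindent
\emph{The faces belonging to $\cU$ and $\cD$.} We pair the coordinate $V(x,j)$ with the function $\cR_V(x,j)$. By reflection it suffices to treat $\cU$. Put $\tq=q(m)$. The total flip rate of the crowd is
\[
R=\frac{1-x}{h}\,\tq\,Y\ge\frac{1-x}{h}\,\frac{\tq y_0}{2}.
\]
By Lemma \ref{signs}(ii),
\begin{align*}
\cR_A&=-A+m+R\,\nabla_xA+J\tq G^+\nabla_jA,\\
\cR_B&=-B-m+\tfrac12\tq Y^2+(R-\tq Y)\nabla_xB+J\tq G^+\nabla_jB,\\
\cR_{\hat A}&=-\hat A+m+R\,\nabla_x\hat A+J\tq G^+\nabla_j\hat A,\\
\cR_{\hat B}&=-\hat B-m+\tfrac12\tq(G^+)^2+R\,\nabla_x\hat B+(J-1)\tq G^+\nabla_j\hat B .
\end{align*}
Undefined values appear only with coefficient zero. For convenience we set $B(1,j)=b(1)$.

Let $W=\Phi$ and $\kappa=0$ for the crowd types, and let $W=\hat\Phi$ and $\kappa=M/(pk)$ for the panel types. We claim that $\cR_V$ on the upper face, and $-\cR_V$ on the lower face, are at most
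\begin{equation}\label{face}
-W+C_0\tq W+C_0\frac kN+R\,\nabla_xW+4J\tq\,(\nabla_jW)^+\ind_{\rm inner}+S .
\end{equation}
Here $C_0$ depends only on $\mu$, and not on $L$ or $M$. The term $S$ is zero at inner states and at exposed states with $j<j_0$. At the other states $S=4J\tq G^++8\tq\ind_{V=\hat B}$.

To see this, consider an upper face, where $V=f+W$ with $f=a$ or $f=b$. At the neighbouring states in $\cU$ we have $V\le f+W$. Hence $\nabla_xV\le\nabla_xf+\nabla_xW$, and $\nabla_jV\le\nabla_jW$ at inner states. At other states we use $|\nabla_jV|\le4$. By Lemmas \ref{orbit}(ii) and \ref{signs}(ii), each of
\[
R\,\nabla_xf-vf',\qquad \tq Y^2-qy^2,\qquad\tq Y\,\nabla_xB
\]
is $O(\tq\Phi+k/N)$.

The term $\frac12\tq(G^+)^2$ in $\cR_{\hat B}$ is at most $\frac12qy^2+O(\tq W+k/N)$ at inner states. It vanishes at exposed states with $j<j_0$, and elsewhere it differs from $\frac12\tq y^2$ by at most $8\tq$. The remaining terms cancel, up to $O(k/N)$, by Lemma \ref{orbit}(i).

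Lower faces are treated in the same way, except for $\hat B$ when $x<\bar x$. There we drop the nonnegative term $\frac12\tq(G^+)^2$, and in place of Lemma \ref{orbit}(i) we use $R\,\nabla_x\ub=Rh/\sqrt\mu\ge2\ge\ub+m$. This proves the claim.

We now show that \eqref{face} is negative. If $w\ge0$ is nonincreasing in $x$, then $\nabla_x(e^{L(1-x)}w)\le\frac12e^{L(1-x)}(\nabla_xw-Lhw)$. At exceptional states $\nabla_x\chi=-k^{-4}$ and $1-x\ge1/k$. Lemma \ref{drift} therefore bounds \eqref{face} by
\begin{multline}\label{face2}
-W+\tq\Big[C_0+C_1-\frac{y_0}{4}L(1-x)\Big]W+C_0\frac kN\\
+\Big\{S-c_1\tq J(\sqrt p\,\phi_j+p\kappa)\ind_{\mathcal S}-c\,\tq Nk^{-5}\ind_{\rm exceptional}\Big\}.
\end{multline}
Note that
\begin{equation}\label{smallq}
\tq\le\mu(1-\eps)+\mu(1-x)+2\mu k/N .
\end{equation}
The square bracket in \eqref{face2} is positive only if $1-x<4(C_0+C_1)/(y_0L)$. By \eqref{smallq} we can fix $L$ so that the second term is at most $W/4$, once $\eps$ is close to $1$ and $k$ is large. The third term is at most $k^{-3}/4\le W/4$. For the braces there are three cases with $S\ne0$.
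\begin{itemize}
\item On $\mathcal S$, Lemma \ref{signs}(iii) and \eqref{phi} give $S\le\tq J\big(C\phi_j+24k^{-1}\ind_{V=\hat B}\big)$. With $M=24/c_1$ and $p$ large, the braces are nonpositive.
\item At exceptional states $S\le24k\tq$, while $Nk^{-5}\ge k^2$. Again the braces are nonpositive.
\item At exposed states with $J=1$ we have $S\le24\tq$, $W\ge\eta$ and $1-x\le(2/k)^{1/p}$. By \eqref{smallq}, $S\le W/4$ if $\eps$ is close to $1$ and $k$ is large.
\end{itemize}
Thus \eqref{face} is at most $-W/4$, as required.

\medskip\noindent
\emph{The faces belonging to the thresholds.} By reflection, let $x=\theta_j>0$. By Lemma \ref{signs}(i), the crowd moves up and down at the total rates
\[
R_+=\frac{1-x}{h}\,q(m)\,Y(x,j)>0,\qquad R_-=-\frac{1+x}{h}\,q(-m)\,Y(x-h,j)\ge cN .
\]
We pair $\pi_j$ with $F_j=(1-\pi_j)R_+-\pi_jR_-$. This is positive at $\pi_j=0$. At $\pi_j=\frac12$, using \eqref{gains}, the bound $(1-x)q(x)+(1+x)q(-x)\le4\mu$ and Lemma \ref{orbit}(iii), we get
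\[
4hF_j\le v(x)-v(-x)+4\mu\,\delta(x)+C\eta\phi_j\le-19\sqrt\mu\,x+C\eta\phi_j<0 .
\]
In $\cR_V$, the running reward, the discount, the agent's own flip and the flips of the panel contribute $O(k)$. So
\[
\cR_V=R_+\big(V(x+h,j)-V(x,j)\big)+R_-\big(V(x-h,j)-V(x,j)\big)+O(k).
\]
We pair $\zeta_{V,j}$ with the function
\[
\cR_V-F_j\,\big(V(x+h,j)-V(x-h,j)\big)=-(R_++R_-)\,\zeta_{V,j}+O(k).
\]
It has the required signs at $\zeta_{V,j}=\pm k^{-3}$, because $Nk^{-3}\ge k^4$.

\medskip
All the paired functions are continuous, so by the Poincar\'e--Miranda theorem they have a common zero in the box. There all the $F_j$ vanish, and hence so do all the $\cR_V$. This is the equilibrium of Theorem \ref{main}.

\subsection*{Appendix C. Derivation of the dynamics}

\emph{Proof of Proposition \ref{prop}.} In an anonymous equilibrium $V_i$ is a function of $(\sigma_i,m_N)$, the same for all $i$. The gain from a flip taking $m_N$ from $m$ to $m+2/N$ is then the opposite of the gain from the reverse flip. By \eqref{nash}, at most one of the two has positive rate. So $m_N$ is monotone, and it ends in an absorbing state $m$.

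Suppose that $0\le m<1$. An agent in state $-1$ has value $-m/\lambda$. If she flips and never moves again, the average starts above $m$ and cannot fall below $m$, where nobody else moves. Her value after the flip therefore exceeds $m/\lambda$. So her rate is positive, a contradiction. The case $-1<m\le0$ is symmetric. \hfill$\square$

\medskip\noindent
\emph{Proof of Theorem \ref{main}(a).} Threshold states are left at a positive rate, towards $\cU$ or $\cD$. From a state of $\cU$, by Lemma \ref{signs}, with positive probability first the whole crowd and then the whole panel move to $+1$. The resulting state $(1,k)$ lies in $\cD$. By reflection, $(-1,0)\in\cU$ is accessible from every state of $\cD$. Both unanimous states are thus accessible from every state of a finite Markov chain, and are visited infinitely often. \hfill$\square$

\medskip
The rest of the theorem follows from the next lemma. From here on, constants may also depend on $p$ and $\eps$.

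\begin{lemma}\label{phase}
Let $k\to\infty$ and $N\ge k^7$. Start the chain $(x_t,j_t)$ from states of $\cU$ such that $x\to x_*$ and $k^2\psi_1(x,j)$ stays bounded. Let $T$ be the first time at which $j_t=k$. Then $\rho T-\log k$ is bounded in probability, and $\sup_{t\le T}|x_t-\xi(t;x_*)|\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{No premature reversal.} Let $\tau$ be the first time at which $x_t>\theta_{k-1}$. Put $s=4C_1/y_0$; we may assume that $p\ge2s$. Let $Z=(1-x)^s\psi_1$ until the chain leaves $\cU$, and $Z=0$ afterwards. For $x\le\theta_{k-1}$ we have $1-x\ge1/k$, so
\[
\nabla_xZ\le\tfrac12(1-x)^s\Big(\nabla_x\psi_1-\frac{sh}{1-x}\,\psi_1\Big).
\]
By Lemma \ref{drift}, $Z$ stopped at $\tau$ is a nonnegative supermartingale. It starts below $Ck^{-2}$, and $(1-x)^s\ge ck^{-1/2}$ up to time $\tau$. So the probability that $\psi_1$ exceeds $1/k$, before $\tau$ and before the chain leaves $\cU$, is $O(k^{-1/2})$.

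Exposed and exceptional states with $j\ge j_0$ have $\psi_1\ge e^{-2}$, so outside this event they are not visited before $\tau$. At exposed states with $j<j_0$ the panel does not move. There are at most $j_0$ exceptional states with $j<j_0$, and each is visited at most once. They have $x<0$, so at each of them the panel moves before the crowd with probability $O(k/N)$.

After $\tau$, all states with $J\ge2$ are inner. The only exit from $\cU$ is then at time $T$. In this region $d\ge J/2-1$, so $\psi_1\le CJ^{-2}$.

Let $T'$ be the first time at which either the chain leaves $\cU$, or $x_t\le\theta_{k-1}$ and $\psi_1>1/k$. It is finite by part (a). We have shown that $T'=T$ with probability tending to one, and that $\hat\Phi\le C\psi_1\le C/J$ before $T'$.

\emph{The duration.} Before $T'$, the process $x_t$ increases with drift at least $c(1-x_t)$. When $x_t\ge0$, the state is inner or $J=1$, so each of the $J$ remaining panel members flips at rate $\tq G\ge c$. The expected time spent at level $J$ with $x_t\ge0$ is thus at most $C/J$. Therefore
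\begin{equation}\label{int}
\E\int_0^{T'}\Big(1-x_t+\frac1{J_t}\Big)dt\le C .
\end{equation}
By Lemma \ref{signs}(ii) and \eqref{rho}, before $T'$ we have
\begin{equation}\label{rate}
|\tq G^+-\rho|\le C\Big(1-x+\frac1J\Big);
\end{equation}
this is trivial if $x<0$ or $J=1$.

Let $H(J)=\sum_{i=1}^J1/i$. The process $H(J_t)+\int_0^t\tq G^+\,du$, stopped at $T'$, is a martingale with variance at most $\sum_ii^{-2}$. The hypothesis on $\psi_1$ gives $J_0\ge ck$, so $H(J_0)=\log k+O(1)$. Hence $\int_0^T\tq G^+du-\log k$ is bounded in probability. By \eqref{int} and \eqref{rate}, so is $\rho T-\log k$.

\emph{The shape.} Before $T'$, the drift of $x_t$ is $v(x_t)+O(1/J_t)$. On a bounded time interval its martingale part has variance $O(1/N)$. On such an interval $J_t\to\infty$ in probability, because individual rates are bounded. Gronwall's lemma gives $x_t\to\xi(t;x_*)$ in probability, locally uniformly in $t$. On the event $T'=T$, both functions are nondecreasing up to $T$ and bounded by $1$. Since $\xi(t;x_*)\to1$, the convergence is uniform on $[0,T]$.
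\end{proof}

\noindent
\emph{Proof of Theorem \ref{main}(b) and (c).} Initially $(x,r)\to(m_0,m_0)$ in probability. Since $m_0<\Gamma(m_0)$, with probability tending to one the initial state lies in $\cU$, with $d\ge ck$ and $J\ge ck$ for some $c$ depending on $m_0$. So Lemma \ref{phase} applies, and it gives (b) for $n=0$, because $|m_N-x|\le2k/N$. In particular $x_{T_1}\to1$.

The proof of Lemma \ref{phase} uses only that the values lie in the box, which is invariant under reflection. The reflection of the state $(x_{T_1},k)$ is $(-x_{T_1},0)$, where $d\ge j_0-j_1$ and $J=k$. By the strong Markov property the lemma applies again, with $x_*=-1$. Induction on $n$ proves (b).

It follows that $\rho T_n/\log k\to n$ in probability for every $n$. Since $\xi(t;x_n)\to1$ as $t\to\infty$, this gives (c). \hfill$\square$

\medskip\noindent
\emph{Proof of Corollary \ref{cor}.} A bounded solution of \eqref{mfg} has $|y|\le2$, since otherwise $|y|$ grows without bound. The vector field is Lipschitz on this region, so every mean field equilibrium satisfies $|m(t+u)+m(t-u)-2m(t)|\le Cu^2$, with the same $C$.

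By Theorem \ref{main}(b), the corresponding second difference of $m_N$ at $t=T_1$ converges in absolute value to $1+\xi(u;-1)$. For small $u$ this is at least $v(-1)u/2$. Fix such a $u$ with $Cu^2\le v(-1)u/8$, and put $\gamma=v(-1)u/32$.

Part (b) holds for arbitrary $N\ge k^7$. We can therefore fix $k$ so that, for all $N\ge k^7$, with probability at least $\frac12$ the second difference exceeds $v(-1)u/4$ in absolute value and $u\le T_1\le t_*-u$, where $t_*=2\rho^{-1}\log k$. On this event $m_N$ is at distance at least $\gamma$ on $[0,t_*]$ from every mean field equilibrium. \hfill$\square$

\end{document}
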